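\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\dmin}{d_{\min}}
\newcommand{\gh}{\widehat{\nabla}}
\newcommand{\ip}[2]{\langle #1,\, #2\rangle}

\title{Online Nonstochastic Model-Free Control \\ without Surrogate Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the control of a linear system with adversarial disturbances and convex costs, when the learner sees only the cost it pays and an unknown linear image of each disturbance. Ghai, Gupta, Xia, Singh and Hazan (2023) gave regret bounds for this problem that are free of the state dimension. Their analysis passes through a chain of idealized and smoothed losses.

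We give a short, self-contained proof that uses no such losses. We linearize the true cost at the point actually played, and one Gaussian integration by parts turns the result into the algorithm's own update. The proof covers convex and smooth costs, with or without delayed updates, and slightly improves the dependence on dimension.

We also show that the choice of noise matters. The bounds hold for the Gaussian exploration in the original main theorem, and both fail for the spherical exploration substituted for it in the original appendix.
\end{abstract}

\section{Introduction}

Online nonstochastic control asks a learner to compete with the best policy in hindsight while an adversary chooses the costs and the disturbances. Most algorithms for it rely on a model of the system. \citet{ghai2023} proposed a model-free one, MF-GPC, which acts linearly on recent \emph{pseudo-disturbances}, adds noise to its actions, and learns from the scalar cost. Their main theorem concerns linear dynamics with $d_x$ states and $d_u$ controls. With $\dmin=\min\{d_x,d_u\}$, it bounds the regret by $\tO(\sqrt{d_u\dmin}\,T^{3/4})$ for convex costs and by $\tO((d_u\dmin T)^{2/3})$ for smooth convex costs.

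The only proof of this theorem that we know is the original one. It replaces the cost by a loss with finite memory, then by a function of a single policy, then by a smoothed version of that function. It bounds the error of each replacement and the bias of the gradient estimate. This takes seven lemmas, two of which are imported from \citet{cassel2020}.

This paper shows that these replacements are unnecessary. Convexity, integration by parts and the telescoping sum of gradient descent are enough.

\subsection{Our Contributions}
\begin{itemize}
\item We give a {\bf proof with a single lemma} of both regret bounds (Theorem~\ref{thm:main}), for the original assumptions, comparator class and step sizes. It cites no result from online learning or control.
\item The proof allows {\bf any update delay} up to the memory length. It therefore covers the immediate update of MF-GPC as well as the delayed update analyzed by \citet{ghai2023}.
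\item Retuning gives {\bf smaller dimension factors}: $d_u^{1/2}\dmin^{1/4}$ for convex costs and $d_u^{2/3}\dmin^{1/3}$ for smooth costs.
\item We {\bf correct the formal statement}. The main theorem of \citet[Theorem~4]{ghai2023} is stated informally, for Gaussian noise. Its formal version (Theorems~8 and~9 there) adds a projection and switches to noise on the unit sphere. We keep the projection and the Gaussian noise. Appendix~\ref{app:counter} shows that the bounds are false with the spherical noise, and also false without the projection.
\end{itemize}

\subsection{Regret along the Played Trajectory}

In a linear system, the learner's trajectory differs from the comparator's by a linear function of the differences between their controls. By convexity, the regret of a round is at most the inner product of this difference with the gradient of the cost \emph{at the point played}. The learner never sees that gradient. However, the point played contains Gaussian noise, and Stein's identity trades the gradient, in expectation and without error, for the observed cost times the noise. The resulting expression is the linear loss on which the algorithm runs gradient descent.

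\subsection{Related Work}

\paragraph{Bandit control.}
Disturbance-action policies are due to \citet{agarwal2019}, who analyzed them through online learning with memory \citep{anava2015}. \citet{cassel2020} and \citet{gradu2020} treated bandit feedback by perturbing the policy parameters. The latter introduced the delay that makes the iterates independent of the recent noise, and we use that idea. Perturbing the actions instead, which removes $d_x$ from the bounds, is the idea of \citet{ghai2023}. Faster rates are known for strongly convex smooth costs \citep{sun2023,sunlu2024}. \citet{sunlu2024} point out that a product of spheres is an obstacle to gradient estimation with memory. Our counterexample shows that this obstacle can cause linear regret.

\paragraph{Linearization and delayed feedback.}
With full information, \citet{foster2020} reduce control to learning with delays. \citet{mhaisen2024} split linearized costs into the contributions of individual past actions, and \citet{abdullah2026} linearize jointly convex losses with memory in the same spirit. Our first step is this linearization. What we add is that under Gaussian action noise each contribution can be read off from bandit feedback.

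\paragraph{Zeroth-order gradients.}
One-point estimates entered online learning with \citet{flaxman2005}, and \citet{saha2011} used smoothness to reach the rate $T^{2/3}$. The identity of \citet{stein1981} underlies REINFORCE with Gaussian policies \citep{williams1992} and Gaussian smoothing \citep{nesterov2017}. \citet[Section~4.1]{ghai2023} use its smoothing form to motivate their update. The telescoping argument is that of \citet{zinkevich2003}.

\subsection{Paper Outline}

Section~\ref{sec:setting} lists the assumptions. Section~\ref{sec:alg} states the algorithm and the theorem, and Section~\ref{sec:proof} contains the whole proof. Appendix~\ref{app:notation} collects notation. Appendix~\ref{app:counter} gives the two counterexamples, on which the proof does not depend.

\section{Setting and Preliminaries}\label{sec:setting}

The state $x_t\in\reals^{d_x}$ and the control $u_t\in\reals^{d_u}$ obey
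\[ x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_1=0 . \]
We write $y_t=(x_t,u_t)$. The disturbances $w_t$ and the costs $c_t$ are arbitrary sequences fixed in advance. The assumptions are those of \citet[Appendix~E]{ghai2023}.
\begin{enumerate}
\item $\|w_t\|\le W$ and $\|B\|\le\kappa$.
\item $A=Q\Lambda Q^{-1}$ with $\|Q\|,\|Q^{-1}\|\le\kappa$ and $\|\Lambda\|\le1-\alpha$. Hence $\|A^j\|\le\kappa^2(1-\alpha)^j$.
\item Each $c_t$ is convex, with $|c_t(y)|\le C(1+\|y\|^2)$ and $\|\nabla c_t(y)\|\le G(1+\|y\|)$. At points of nondifferentiability, $\nabla c_t$ is the subgradient of least norm. The costs are \emph{$L$-smooth} if each $\nabla c_t$ is $L$-Lipschitz.
\item The comparator class, with $h=\lceil\alpha^{-1}\log(2\kappa^3T)\rceil$, is
\[ \M=\{M=[M_1,\dots,M_h]\ :\ M_i\in\reals^{d_u\times d_x},\ \|M_i\|\le2\kappa^4(1-\alpha)^i\} . \]
The policy $M$ plays $u_t^M=\sum_{i=1}^hM_iw_{t-i}$, and $y_t^M$ denotes its trajectory.
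\item After round $t$ the learner sees the number $c_t(y_t)$ and the pseudo-disturbance $\hat w_t=\T w_t$, where $\T$ is an unknown invertible matrix. It is given a bound $\rho\ge\|\T^{-1}\|$.
\end{enumerate}
The bound $\rho$ is also needed by \citet{ghai2023}, who dilate their policy class by $\|\T^{-1}\|$. We rescale the pseudo-disturbances instead, which is equivalent up to the step size. A fixed stabilizing base policy $x\mapsto Kx$ is covered by replacing $A$ with $A+BK$ and $c_t(x,u)$ with $c_t(x,Kx+u)$. The goal is to bound
\[ \mathrm{Regret}=\E\sum_{t=1}^Tc_t(y_t)-\min_{M\in\M}\sum_{t=1}^Tc_t(y_t^M) . \]

\paragraph{Orders of magnitude.}
The symbol $\tO$ hides factors polynomial in $\kappa$, $1/\alpha$, $W$, $C$, $G$, $L$, $\rho\|\T\|$ and $\log T$, and never a dimension. When $\rho$ is of order $\|\T^{-1}\|$, the dependence on $\T$ is thus polynomial in its condition number. For a random vector or matrix, $X=\tO(b)$ means that $(\E\|X\|_F^p)^{1/p}=\tO(b)$ for every fixed $p\ge1$. Such bounds add and multiply, by the inequalities of Minkowski and H\"older.

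\paragraph{Gaussian noise.}
Let $n\sim\mathcal N(0,I/d_u)$ in $\reals^{d_u}$. Then $\|n\|^2$ is an average of squared standard normals, so $\E\|n\|^2=1$ and $n=\tO(1)$. If $\psi$ is convex and $\psi$ and $\nabla\psi$ grow at most polynomially, then
\begin{equation}\label{eq:stein}
\E[\nabla\psi(n)]=d_u\,\E[\psi(n)\,n] .
\end{equation}
This is Stein's identity. It is integration by parts in each coordinate, which is valid because a convex function is locally absolutely continuous on every line.

\section{Algorithm and Main Theorem}\label{sec:alg}

With delay $\tau=0$, Algorithm~\ref{alg:main} is MF-GPC with a linear policy and noise covariance $\delta^2I/d_u$, followed by a projection. With $\tau=h$, it is Bandit GPC \citep[Algorithm~3]{ghai2023} run with the Gaussian noise of MF-GPC. For $s\le0$ we take $M^s=M^1$ and set all other quantities with time index $s$ to zero.

\begin{algorithm}[H]
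\begin{algorithmic}[1]
\STATE Input: step size $\eta>0$, noise level $\delta\in(0,1]$, delay $\tau\in\{0,\dots,h\}$, initial point $M^1\in\M$.
\FOR{$t=1,\dots,T$}
\STATE Stack the recent pseudo-disturbances into $z_t=\rho\,(\hat w_{t-1},\dots,\hat w_{t-h})\in\reals^{hd_x}$.
\STATE Play $u_t=M^tz_t+\delta n_t$, where $n_t\sim\mathcal N(0,I/d_u)$ is drawn independently.
\STATE Observe $c_t(y_t)$ and $\hat w_t$, and form
\[ \gh_t=\frac{d_u}{\delta}\,c_t(y_t)\sum_{i=0}^{h-1}n_{t-i}z_{t-i}^\top . \]
\STATE Set $M^{t+1}=\Pi_\M[M^t-\eta\gh_{t-\tau}]$, where $\Pi_\M$ is the projection in Frobenius norm.
\ENDFOR
\end{algorithmic}
\caption{Projected MF-GPC with delay $\tau$}
\label{alg:main}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $q=2$ if the costs are $L$-smooth and $q=1$ otherwise. For all $\eta>0$, $\delta\in(0,1]$ and $\tau\in\{0,\dots,h\}$, Algorithm~\ref{alg:main} satisfies
\begin{equation}\label{eq:main}
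\mathrm{Regret}\le\tO\Big(\frac{\dmin}{\eta}+\frac{\eta d_u^2T}{\delta^2}+\delta^qT\Big).
\end{equation}
In particular, the following hold for $T\ge(d_u\dmin)^2$.
\begin{enumerate}
\item[(a)] With $\eta=\sqrt{\dmin/d_u}\,T^{-3/4}$ and $\delta=\sqrt{d_u\dmin}\,T^{-1/4}$, the regret is at most $\tO(\sqrt{d_u\dmin}\,T^{3/4})$.
\item[(b)] For $L$-smooth costs, with $\eta=\dmin^{1/3}(d_uT)^{-2/3}$ and $\delta=(d_u\dmin)^{1/3}T^{-1/6}$, the regret is at most $\tO((d_u\dmin T)^{2/3})$.
\end{enumerate}
\end{theorem}

Parts (a) and (b) are the bounds and parameter choices of \citet{ghai2023}. The condition on $T$ says only that $\delta\le1$, where they assume $\delta=o(1)$.

A different choice does a little better. For $T\ge d_u^2\dmin$, take $\delta=(d_u^2\dmin/T)^{1/(2q+2)}$ and $\eta=(\delta/d_u)\sqrt{\dmin/T}$. The three terms of \eqref{eq:main} are then equal, and the regret is at most
\[ \tO\big(d_u^{1/2}\dmin^{1/4}T^{3/4}\big)\ \text{ for convex costs},\qquad
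   \tO\big(d_u^{2/3}\dmin^{1/3}T^{2/3}\big)\ \text{ for smooth costs}. \]

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Fix $M\in\M$ and put $\Gamma=d_u/\delta\ge1$. The matrix $M^*$ with blocks $M_i(\rho\T)^{-1}$ lies in $\M$ and satisfies $M^*z_t=u_t^M$. Therefore $u_t-u_t^M=v_t+\delta n_t$, where $v_t=(M^t-M^*)z_t$. Subtracting the two trajectories cancels the disturbances and leaves
\begin{equation}\label{eq:diff}
y_t=y_t^M+\sum_{i=0}^{t-1}\Phi_i\,(v_{t-i}+\delta n_{t-i}),\qquad
\Phi_0=\begin{pmatrix}0\\ I\end{pmatrix},\quad
\Phi_i=\begin{pmatrix}A^{i-1}B\\ 0\end{pmatrix}\ \ (i\ge1).
\end{equation}
Stability and the choice of $h$ give $\sum_{i\ge0}\|\Phi_i\|\le1+\kappa^3/\alpha$ and $\sum_{i\ge h}\|\Phi_i\|\le2/(\alpha T)$.

By Assumptions 1, 2 and 4, the vectors $z_t$, $v_t$ and $y_t^M$ are $\tO(1)$. So are $y_t$ and $c_t(y_t)$, by \eqref{eq:diff} and Assumption 3. Since $\|nz^\top\|_F=\|n\|\|z\|$ and projection is nonexpansive, it follows that
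\begin{equation}\label{eq:size}
\gh_t=\tO(\Gamma),\qquad M^s-M^{s'}=\tO(\eta\Gamma)\quad\text{whenever }|s-s'|\le2h .
\end{equation}
Here we let the update run for $\tau$ extra steps, so that $M^s$ is defined up to $s=T+\tau+1$.

The following lemma, proved in Section~\ref{sec:support}, bounds the regret of one round by a quantity that involves only the cost paid.

\begin{lemma}\label{lem:round}
Fix $t$. Let $v_1,\dots,v_t=\tO(1)$ be any functions of $n_1,\dots,n_{t-h}$, and let $y$ be the right-hand side of \eqref{eq:diff}. Then
\[ \E\,c_t(y)-c_t(y_t^M)\le\Gamma\,\E\Big[c_t(y)\sum_{i=0}^{h-1}\ip{n_{t-i}}{v_{t-i}}\Big]+\tO(\delta^q+1/T) . \]
\end{lemma}

\paragraph{Delay $\tau=h$.}
The iterate $M^s$ is a function of $n_1,\dots,n_{s-\tau-1}$, so the lemma applies to the algorithm's own $v_s$, with $y=y_t$. We have $\ip{n_s}{v_s}=\ip{n_sz_s^\top}{M^s-M^*}$. By \eqref{eq:size}, replacing each $M^{t-i}$ by $M^{t+\tau}$ changes the bound of the lemma by $\tO(\eta\Gamma^2)$, and the sum over $i$ then reassembles $\gh_t$:
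\begin{equation}\label{eq:round}
\E\,c_t(y_t)-c_t(y_t^M)\le\E\ip{\gh_t}{M^{t+\tau}-M^*}+\tO(\eta\Gamma^2+\delta^q+1/T) .
\end{equation}
The update and the nonexpansiveness of the projection give
\[ \|M^{t+\tau+1}-M^*\|_F^2\le\|M^{t+\tau}-M^*\|_F^2-2\eta\ip{\gh_t}{M^{t+\tau}-M^*}+\eta^2\|\gh_t\|_F^2 . \]
Each block of $M^{1+\tau}-M^*$ has rank at most $\dmin$, so $\|M^{1+\tau}-M^*\|_F^2=\tO(\dmin)$. Telescoping yields
\begin{equation}\label{eq:ogd}
\sum_{t=1}^T\E\ip{\gh_t}{M^{t+\tau}-M^*}\le\tO(\dmin/\eta+\eta\Gamma^2T) .
\end{equation}
Summing \eqref{eq:round} and using \eqref{eq:ogd} proves \eqref{eq:main}. The leftover $\tO(1)$ is absorbed because $1/\eta+\eta\ge2$. Parts (a) and (b) follow by substitution.

\paragraph{Shorter delays.}
For $\tau<h$, apply the lemma to $\bar v_s=(M^{\min\{s,t-h\}}-M^*)z_s$, and call the resulting point $\bar y=\tO(1)$. By \eqref{eq:size} and \eqref{eq:diff}, the differences $\bar v_s-v_s$ (for $s\le t$) and $\bar y-y_t$ are $\tO(\eta\Gamma)$. So is $c_t(\bar y)-c_t(y_t)$, by the gradient bound. Removing the bars therefore changes each side of the lemma by $\tO(\eta\Gamma^2)$. Thus \eqref{eq:round} still holds, and the rest is unchanged. \qed

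\subsection{Proof of the Supporting Claim}\label{sec:support}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Let $g=\nabla c_t(y)$, so that $y$ and $g$ are $\tO(1)$. By convexity,
\[ c_t(y)-c_t(y_t^M)\le\ip{g}{y-y_t^M}
=\sum_{i=0}^{t-1}\Big(\ip{g}{\Phi_iv_{t-i}}+\delta\ip{g}{\Phi_in_{t-i}}\Big). \]
The terms with $i\ge h$ add up to $\tO(1/T)$. Fix $i<\min\{h,t\}$, abbreviate $n=n_{t-i}$ and $v=v_{t-i}$, and write $y=y'+\delta\Phi_in$. By hypothesis the pair $(y',v)$ is independent of $n$.

Given $(y',v)$, the convex function $\psi(n)=c_t(y'+\delta\Phi_in)$ has $\delta\Phi_i^\top g$ as a subgradient, and hence as its gradient for almost every $n$. Stein's identity \eqref{eq:stein} gives
\[ \E\ip{g}{\Phi_iv}=\Gamma\,\E\big[c_t(y)\ip{n}{v}\big] . \]
The other term, $\delta\,\E\ip{g}{\Phi_in}$, is $\tO(\delta)$. If $c_t$ is $L$-smooth, we subtract $\nabla c_t(y')$, which is independent of the centered vector $n$, and obtain
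\[ \delta\,\E\ip{g}{\Phi_in}=\delta\,\E\ip{\nabla c_t(y)-\nabla c_t(y')}{\Phi_in}\le L\|\Phi_i\|^2\delta^2 . \]
Summing over $i$ proves the lemma.
\end{proof}

\section{Conclusion}

The regret bounds for MF-GPC follow from linearizing the true cost where it is paid and integrating by parts. Memory enters only through the decay of $\Phi_i$, and smoothness enters in a single line. We do not know the best possible dependence on $d_u$ for this algorithm.

\appendix

\section{Notation}\label{app:notation}

\begin{tabular}{l|l}\hline
\textbf{Symbol} & \textbf{Meaning}\\ \hline
$y_t,\ y_t^M$ & state--control pair of the learner, and of the policy $M$\\
$z_t$ & last $h$ pseudo-disturbances, scaled by $\rho$\\
$M^t,\ M^*$ & iterate, and the comparator expressed in terms of $z_t$\\
$v_t$ & $(M^t-M^*)z_t$\\
$\Phi_i$ & response of $y_t$ to the control $u_{t-i}$\\
$\Gamma$ & $d_u/\delta$\\
$\|\cdot\|,\ \|\cdot\|_F$ & Euclidean or spectral norm, and Frobenius norm\\
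$\ip{\cdot}{\cdot}$ & Euclidean or Frobenius inner product\\ \hline
\end{tabular}

\section{Counterexamples for Two Variants}\label{app:counter}

Both examples have $\T=I$, $\rho=1$ and $d_u=1$, with $T\to\infty$ and constants $C,G,L$ independent of $T$. Tunings (a) and (b) of Theorem~\ref{thm:main} become $(\eta,\delta)=(T^{-3/4},T^{-1/4})$ and $(\eta,\delta)=(T^{-2/3},T^{-1/6})$.

\subsection{Spherical Noise}

Bandit GPC as printed is Algorithm~\ref{alg:main} with $\tau=h$ and $n_t$ uniform on the unit sphere. Its analysis \citep[Lemma~14]{ghai2023} applies the one-point formula of \citet{flaxman2005} to each of $h$ controls. That formula differentiates an average over the \emph{ball} in the chosen control, while the other controls remain averaged over spheres. The $h$ partial derivatives therefore belong to different functions, and their sum can have the wrong sign.

\begin{proposition}\label{prop:sphere}
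There is a system with $d_x=3$ on which Bandit GPC with spherical noise has regret at least $(\frac18-o(1))\,T$ for differentiable convex costs under tuning (a), and at least $(\frac18-o(1))\,T^{5/6}$ for smooth convex costs under tuning (b).
\end{proposition}

\begin{proof}
Let $A=\frac12e_2e_1^\top$, $B=e_1$ and $w_t=e_3$, so that $\kappa=W=1$ and $\alpha=\frac12$. For $t\ge3$ the state is $x_t=(u_{t-1},u_{t-2}/2,1)$. The noise $n_t$ is a uniform sign. For $p\in\reals^3$ define
\[ \ell(p)=\tfrac13\log\big(e^{3p_1}+e^{3p_2}+e^{3p_3}\big),\qquad \phi(p)=\ell(p)-\tfrac78p_1 . \]
The function $\phi$ is convex, has bounded first and second derivatives, and satisfies $\phi(p+a\mathbf 1)=\phi(p)+a/8$. For $\nu$ uniform on $\{\pm1\}^3$,
\[ \E\Big[\ell(\nu)\sum_j\nu_j\Big]
=\tfrac38\big(\ell(\mathbf 1)-\ell(-\mathbf 1)\big)+\tfrac38\big(\ell(1,1,-1)-\ell(1,-1,-1)\big)
\le\tfrac34+\tfrac18\log2 . \]
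Hence $\beta:=-\E[\phi(\nu)\sum_j\nu_j]\ge(1-\log2)/8>0$. So $\phi$ increases along $\mathbf 1$, while the spherical estimate of that slope has negative mean.

Put $\lambda=1$ under tuning (a) and $\lambda=\delta$ under tuning (b), and let
\[ c_t(x,u)=\lambda\delta\,\phi\big((u,\ e_1^\top x,\ 2e_2^\top x)/\delta\big) . \]
This cost is convex, $O(\lambda)$-Lipschitz and $O(\lambda/\delta)$-smooth. The policy with $M_1=-e_3^\top$ and all other blocks zero lies in $\M$ and plays $-1$ from round $2$ on. Its total cost is $-(\frac18-o(1))\lambda T$. It remains to show that the learner's expected cost is at least $-o(\lambda T)$.

The derivations of \eqref{eq:size} and \eqref{eq:ogd} use only moment bounds on the noise, so both remain valid. For $t>2h$, all the vectors $z_{t-i}$ with $0\le i<h$ equal $z=(e_3,\dots,e_3)$. Let $a_t=M^tz\in[-2,2]$. By \eqref{eq:size},
\begin{equation}\label{eq:cost}
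c_t(y_t)=\lambda a_t/8+\lambda\delta\,\phi(n_t,n_{t-1},n_{t-2})+\tO(\lambda\eta/\delta) .
\end{equation}
Because of the delay, $a_t$ is independent of $n_{t-h+1},\dots,n_t$. Using \eqref{eq:size} and then \eqref{eq:cost},
\[ \E\ip{\gh_t}{M^{t+h}}
=\frac1\delta\,\E\Big[a_t\,c_t(y_t)\sum_{i=0}^{h-1}n_{t-i}\Big]+\tO(\eta/\delta^2)
=-\beta\lambda\,\E a_t+\tO(\eta/\delta^2) . \]
Now apply \eqref{eq:ogd} with $M^*=0$. The first $2h$ rounds contribute $\tO(1/\delta)$, so
\[ -\beta\lambda\sum_{t>2h}\E a_t\le\tO(1/\eta+\eta T/\delta^2) . \]
The right-hand side is $\tO(T^{3/4})$ under (a) and $\tO(T^{2/3})$ under (b), which is $o(\lambda T)$ in both cases. Summing \eqref{eq:cost} gives $\sum_t\E\,c_t(y_t)\ge-o(\lambda T)$. Finally, $\lambda T$ equals $T$ under (a) and $T^{5/6}$ under (b).
\end{proof}

\subsection{Unprojected Updates}

The pseudocode of MF-GPC has no projection, although the formal theorem of \citet{ghai2023} includes one. It cannot be dropped from a bound on expected regret.

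\begin{proposition}
Let $d_x=1$, $A=B=0$, $w_t=1$ and $c_t(x,u)=1+u^2$. Run Algorithm~\ref{alg:main} with $\tau=0$, $M^1=0$ and no projection. Under either tuning, the regret is at least $8^{-T}2^{2^{T/2}}-T$ for large $T$.
\end{proposition}

\begin{proof}
Both tunings have $\eta/\delta=T^{-1/2}$. With probability at least $8^{-T}$, every $n_t$ lies in $[-2,-1]$. On this event the entries of $M^t$ and $z_t$ are nonnegative and nondecreasing in $t$. Put $a_t=M^tz_t$. Since $|u_t-a_t|\le2\delta\le\frac12$, we have $c_t(y_t)\ge(1+a_t^2)/2$, and so for $t\ge2$
\[ a_{t+1}\ge a_t+\frac{c_t(y_t)}{\sqrt T}\ge a_t+\frac{1+a_t^2}{2\sqrt T} . \]
Thus $1+a_t$ grows by a factor of at least $1+1/(4\sqrt T)$ per round, and $b_t=a_t/(2\sqrt T)$ exceeds $2$ by round $\lfloor T/2\rfloor$. The same inequality gives $b_{t+1}\ge b_t^2$, so $c_T(y_T)\ge b_T\ge2^{2^{T/2}}$. All costs are positive, and the zero policy pays $T$ in total.
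\end{proof}

\end{document}
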